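\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cr}{\mathrm{Cr}^{\gamma}F}
\newcommand{\dto}{\rightsquigarrow}

\title{Directional H\"older Metric Regularity\\ in the Presence of Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ngai, Tron and Th\'era proved that a condition on a critical limit set makes a multifunction directionally H\"older metrically regular, and keeps it so under every perturbation whose derivative is at most a fraction $c<1$ of the coderivative slope. Their condition excludes critical points near the reference direction. We obtain the same conclusion, in Asplund spaces, from a strictly weaker condition that allows such points. For definable multifunctions whose graph has at most the dimension of the target space, the new condition is necessary and sufficient, both for regularity and for its stability. For $C^2$ constraint systems with a definable constraint set and exponent at least $1/2$, regularity alone implies stability. Counterexamples show that the dimension bound and the exponent $1/2$ are both sharp.
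\end{abstract}

\section{Introduction}

Metric regularity bounds the distance to the solution set of an inclusion by its residual. In the linear theory, the property is characterized by coderivatives, and it survives perturbations whose Lipschitz constant is smaller than the rate of surjection. We refer to the monographs \cite{DR,M,RW}.

For degenerate systems one has to settle for H\"older estimates. Primal criteria for these, by approximate openness or high-order variations, are given in \cite{BZ,FQ,DP}, and second-order conditions for the exponent $1/2$ in \cite{AK}. For semialgebraic maps, Lee and Pham \cite{LP} showed that openness amounts to H\"older regularity with some exponent. The dual theory is less complete. The coderivative condition of Cuong \cite[Theorem 3.2]{C} is shown to be necessary only for convex graphs, and Dinh and Pham \cite{DP} describe the problem of a necessary and sufficient coderivative condition as mostly open. The H\"older versions of the Lyusternik--Graves theorem \cite{HN,C} concern perturbations that are H\"older continuous with exponent larger than one. On a ball of a normed space these are constant.

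Directional notions of regularity were developed in \cite{AAI,G1,G2}. Our starting point is the work of Ngai, Tron and Th\'era \cite{NTT}. Let $F$ be a closed multifunction between Asplund spaces, with coderivative slope $m_F$, and let $\gamma\in\,]0,1[$. Their Theorem 5.1 states that if $(0,0)$ is not in a critical limit set $\Cr$, then $F+g$ is directionally metrically $\gamma$-regular whenever
\[
\|Dg(x)\|\le c\,m_F(x,y),\qquad c<1,
\]
on the graph near the reference direction. We call this conclusion \emph{stable regularity}. They ask whether the converse holds. Their hypothesis, like the one in \cite{C}, forces $m_F>0$ at all the graph points concerned, and simple examples show that it is not necessary (Remark \ref{r:converse}).

The purpose of this paper is to find what should replace that hypothesis. Section 2 fixes the notation. In Section 3 we characterize regularity of an arbitrary closed multifunction by a covering condition along its critical sequences, with a sharp perturbation bound. In Section 4 we derive stable regularity from a coderivative inequality in which $m_F$ may vanish (Theorem \ref{t:weight}). Each of these results contains \cite[Theorem 5.1]{NTT}. Section 5 shows that \emph{regularity and stable regularity are equivalent} in two finite-dimensional classes:
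\begin{itemize}
\item definable multifunctions $F:X\rightrightarrows Y$ with $\dim\gph F\le\dim Y$, for all $\gamma$. Here both properties are also equivalent to openness together with a pointwise coderivative inequality (Theorem \ref{t:tame});
\item constraint systems $F=f-K$ with $f$ of class $C^2$ and $K$ closed and definable, for $\gamma\ge1/2$ (Theorem \ref{t:smooth}).
\end{itemize}
For every $\gamma<1/2$, the equivalence fails for a definable $C^2$ map from $\R^3$ to $\R^2$ (Proposition \ref{p:counter}).

\section{Notations and Preliminaries}

Throughout, $X$ and $Y$ are Asplund spaces, $X\times Y$ carries the sum norm, and $B(x,r)$, $\bar B(x,r)$ are the open and closed balls. We fix a multifunction $F:X\rightrightarrows Y$ with closed graph, a point $\bar z=(\bar x,\bar y)\in\gph F$, a direction $(u,v)\in X\times Y$, and
\[
\gamma\in\,]0,1[,\qquad p=1/\gamma .
\]
Put $t(z)=\|z-\bar z\|$ and consider the open sets
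\[
V_\delta=\{z:\ 0<t(z)<\delta,\ z-\bar z\in\cone B((u,v),\delta)\}.
\]
We write $z_n\dto\bar z$ if each $V_\delta$ contains $z_n$ for all large $n$. This means that $z_n\to\bar z$, that $z_n\neq\bar z$ eventually and, if $(u,v)\ne0$, that $(z_n-\bar z)/t(z_n)\to(u,v)/\|(u,v)\|$. Hence
\begin{equation}\label{e:move}
z_n\dto\bar z,\quad \|z_n'-z_n\|=o(t(z_n))
\quad\Longrightarrow\quad z_n'\dto\bar z,\quad t(z_n')/t(z_n)\to1 .
\end{equation}
In particular, balls of radius $o(t(z_n))$ about $z_n$ eventually lie in any given $V_\delta$.

We denote by $\partial$ and $N$ the Fr\'echet subdifferential and normal cone. The coderivative and the coderivative slope at $z\in\gph F$ are
\begin{align*}
D^*F(z)(y^*)&=\{x^*:(x^*,-y^*)\in N(\gph F,z)\},\\
m_F(z)&=\inf\{\|x^*\|:x^*\in D^*F(z)(y^*),\ \|y^*\|=1\},
\end{align*}
with $\inf\emptyset=+\infty$. We say that $F$ is \emph{open at} $(x,y)\in\gph F$ if $F(B(x,r))$ is a neighborhood of $y$ for every $r>0$.

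\begin{definition}[\cite{NTT}]\label{d:reg}
$F$ is metrically $\gamma$-regular at $\bar z$ in the direction $(u,v)$, or briefly \emph{regular}, if there are $\tau,\delta>0$ such that
\begin{equation}\label{e:reg}
\dist(x,F^{-1}(w))\le\tau\dist(w,F(x))^\gamma
\end{equation}
for all $(x,w)\in V_\delta$ with $\dist(w,F(x))\le\delta\,t(x,w)^p$.
\end{definition}

\begin{definition}
A map $g:X\to Y$, Fr\'echet differentiable near $\bar x$, is \emph{subordinate} to $F$ if there are $c\in\,]0,1[$ and $\delta>0$ such that
\begin{equation}\label{e:sub}
\|Dg(x)\|\le c\,m_F(x,y)\quad\text{for all }(x,y)\in\gph F\cap V_\delta .
\end{equation}
Regularity of $F+g$ always refers to the point $(\bar x,\bar y+g(\bar x))$ and the direction $(u,v+Dg(\bar x)u)$. We call $F$ \emph{stably regular} if $F+g$ is regular for every subordinate $g$.
\end{definition}

Taking $g=0$ shows that stable regularity implies regularity. Besides Ekeland's principle, we use three facts from \cite[Theorems 1.62, 2.33 and 4.5]{M}.
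\begin{itemize}
\item[(F1)] If $g$ is differentiable at $x$, then $D^*(F+g)(x,y+g(x))(y^*)=D^*F(x,y)(y^*)+Dg(x)^*y^*$.
\item[(F2)] Let $\varphi$ be Lipschitz near $z$ and attain at $z$ its minimum over a closed subset $\Omega$ of an Asplund space. For each $\eps>0$ there are $z'$ and $z''\in\Omega$, both within $\eps$ of $z$, such that $\partial\varphi(z')+N(\Omega,z'')$ has an element of norm at most $\eps$.
\item[(F3)] Let $\Phi$ act between Asplund spaces. If near one of its points the graph is closed and $m_\Phi\ge1$, then $\Phi$ is (linearly) metrically regular around that point with every modulus $\mu>1$.
\end{itemize}

\begin{remark}\label{r:classical}
If one takes $t\equiv1$ and $V_\delta=B(\bar z,\delta)$ instead, Definition \ref{d:reg} becomes ordinary H\"older metric regularity (see \cite[Proposition 1.2]{C}), and \eqref{e:move} is trivial. The four theorems below hold in that setting with the same proofs.
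\end{remark}

\section{Characterization of Regularity along Critical Sequences}

A sequence $(z_n,r_n)$, with $z_n=(x_n,y_n)\in\gph F$ and $r_n>0$, is called \emph{critical} if
\[
z_n\dto\bar z,\qquad r_n=o(t(z_n)),\qquad m_F(z_n)=o(r_n^{p-1}).
\]
Multiplying $r_n$ by a positive constant preserves this property.

By the definition in \cite{NTT}, $(0,0)\in\Cr$ means that there are $t_n\downarrow0$, $\eps_n\downarrow0$, unit vectors $(u_n,v_n)\in\cone B((u,v),\eps_n)$, nonzero $w_n\to0$, unit functionals $y_n^*$, and
\[
x_n^*\in D^*F(\bar x+t_nu_n,\ \bar y+t_nv_n+t_n^pw_n)(y_n^*)
\]
such that $\langle y_n^*,w_n\rangle/\|w_n\|\to1$ and $(t_n\|w_n\|^\gamma)^{1-p}x_n^*\to0$. We begin with three lemmas.

\begin{lemma}\label{l:cr}
The following are equivalent:
\begin{itemize}
\item[(i)] $(0,0)\notin\Cr$;
\item[(ii)] there is no critical sequence;
\item[(iii)] $m_F\ge\alpha\,t^{p-1}$ on $\gph F\cap V_\delta$ for some $\alpha,\delta>0$.
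\end{itemize}
\end{lemma}

\begin{proof}
If $(0,0)\in\Cr$, the graph points above and $r_n=t_n\|w_n\|^\gamma$ form a critical sequence. Conversely, given a critical sequence, choose unit $y_n^*$ and $x_n^*\in D^*F(z_n)(y_n^*)$ with $\|x_n^*\|=o(r_n^{p-1})$. Choose unit vectors $e_n$ with $\langle y_n^*,e_n\rangle\to1$. Write $(x_n,y_n-r_n^pe_n)=\bar z+t_n(u_n,v_n)$ with $\|(u_n,v_n)\|=1$, and put $w_n=(r_n/t_n)^pe_n$. By \eqref{e:move}, a subsequence shows that $(0,0)\in\Cr$.

Clearly (iii) implies (ii). If (iii) fails, take $z_n\in\gph F\cap V_{1/n}$ with $m_F(z_n)\le(t(z_n)/n^2)^{p-1}$. Then $(z_n,t(z_n)/n)$ is critical.
\end{proof}

Thus the hypothesis of \cite{NTT} is a growth condition of the kind used for metric pseudo-regularity in \cite{G2}.

\begin{lemma}\label{l:cover}
If $F$ is regular with constant $\tau$ and $(z_n,r_n)$ is critical, then
$B(y_n,(r_n/\tau)^p)\subset F(\bar B(x_n,r_n))$ for large $n$.
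\end{lemma}

\begin{proof}
By \eqref{e:move}, for large $n$ inequality \eqref{e:reg} applies to $(x_n,w)$ for every $w$ in the ball on the left. It gives $\dist(x_n,F^{-1}(w))<r_n$.
\end{proof}

The next lemma combines Ekeland's principle with (F2), as in \cite{NTT}. We keep the nonlocal information together with the dual one.

\begin{lemma}\label{l:stall}
Let $g$ be subordinate to $F$ and suppose that $F+g$ is not regular. Then there are a critical sequence $(z_n,d_n^\gamma)$ for $F$ and unit vectors $e_n\in Y$ with the following property. For each $R>0$ there are $\eps_n\downarrow0$ such that, for large $n$,
\begin{equation}\label{e:stall}
\|y-y_n+g(x)-g(x_n)-d_ne_n\|\ge(1-\eps_n)d_n
\end{equation}
for all $(x,y)\in\gph F$ with $\|x-x_n\|\le Rd_n^\gamma$.
\end{lemma}

\begin{proof}
Let $H$ be the restriction of $F+g$ to a small closed ball about $\bar x$. It has closed graph and is not regular. So there are $(a_n,w_n)$, converging directionally to the reference point of $H$ and at distance $t_n$ from it, and $b_n\in H(a_n)$, such that $\beta_n=\|b_n-w_n\|^\gamma$ satisfies
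\[
\beta_n<t_n/n^2,\qquad n\beta_n<\dist(a_n,H^{-1}(w_n)).
\]
Ekeland's principle gives $\hat z_n=(\hat x_n,\hat y_n)\in\gph H$, with $\|\hat z_n-(a_n,b_n)\|\le n\beta_n$ and $\|\hat y_n-w_n\|^\gamma\le\beta_n$, which minimizes
\[
\varphi_n(x,y)=\|y-w_n\|^\gamma+\tfrac1n\|(x,y)-\hat z_n\|
\]
over $\gph H$. Since $\hat x_n\notin H^{-1}(w_n)$, we have $\hat d_n:=\|\hat y_n-w_n\|>0$. Both $\hat d_n^\gamma$ and $\|\hat z_n-(a_n,w_n)\|$ are $o(t_n)$.

Let $(x^*,y^*)$ be a subgradient of $\varphi_n$ at a point within $\hat d_n/n$ of $\hat z_n$, where $n\geq 2$. Then $\|x^*\|\le1/n$. Moving $y$ towards $w_n$ shows that $\|y^*\|\ge\gamma(2\hat d_n)^{\gamma-1}-1/n$. Hence, for large $n$, (F2) with $\eps=\hat d_n/n$ yields $\tilde z_n\in\gph H$ with $\|\tilde z_n-\hat z_n\|\le\hat d_n/n$ and
\[
m_H(\tilde z_n)\le\frac{2/n}{\gamma(2\hat d_n)^{\gamma-1}-2/n}=o(\hat d_n^{\,1-\gamma}).
\]
Write $\tilde z_n=(x_n,y_n+g(x_n))$ and $w_n-y_n-g(x_n)=d_ne_n$ with $d_n>0$, $\|e_n\|=1$. Then $d_n/\hat d_n\to1$.

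At the reference point of $H$, the map $(x,y)\mapsto(x,y-g(x))$ has an invertible derivative which sends $(u,v+Dg(\bar x)u)$ to $(u,v)$. Therefore $z_n=(x_n,y_n)\dto\bar z$, and $t(z_n)$ is comparable to $t_n$. By (F1) and \eqref{e:sub}, $m_F(z_n)$ is finite and $(1-c)m_F(z_n)\le m_H(\tilde z_n)$. So $(z_n,d_n^\gamma)$ is critical.

Finally, let $(x,y')\in\gph H$ with $\|x-x_n\|\le Rd_n^\gamma$ and $\|y'-w_n\|\le\hat d_n$. For large $n$ this point is within $(R+1)\hat d_n^\gamma$ of $\hat z_n$. Minimality gives $\|y'-w_n\|^\gamma\ge(1-(R+1)/n)\hat d_n^\gamma$. This is also true when $\|y'-w_n\|>\hat d_n$. With $y'=y+g(x)$ we obtain \eqref{e:stall}.
\end{proof}

Define, with the outer infimum and supremum taken over all critical sequences,
\begin{align*}
\kappa_F&=\inf\ \liminf_{n\to\infty}\ r_n^{-p}\sup\{s\ge0:B(y_n,s)\subset F(\bar B(x_n,r_n))\},\\
\Lambda_F(g)&=\sup\ \limsup_{n\to\infty}\ r_n^{-p}\sup\{\|g(x)-g(x_n)\|:x\in\bar B(x_n,r_n)\cap\Dom F\}.
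\end{align*}
If there is no critical sequence, then $\kappa_F=+\infty$ and $\Lambda_F(g)=0$.

\begin{theorem}\label{t:crit}
\begin{itemize}
\item[(i)] $F$ is regular if and only if $\kappa_F>0$.
\item[(ii)] If $g$ is subordinate to $F$ and $\Lambda_F(g)<\kappa_F$, then $F+g$ is regular.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that (ii) fails and take the sequences of Lemma \ref{l:stall}. Choose $\Lambda_F(g)<a<b<\kappa_F$ and put $r_n=(d_n/b)^\gamma$. Then $(z_n,r_n)$ is critical. For large $n$ there is therefore $x\in\bar B(x_n,r_n)$ with $y_n+d_ne_n\in F(x)$, and $\|g(x)-g(x_n)\|\le ar_n^p=(a/b)d_n$. This contradicts \eqref{e:stall}. Assertion (i) follows from Lemma \ref{l:cover} and from (ii) with $g=0$.
\end{proof}

By Lemma \ref{l:cr}, \cite[Theorem 5.1]{NTT} is the case without critical sequences. The covering condition is of the type used in \cite{BZ,FQ}, and the bound on $g$ is of the type used in \cite{HN,C}. Here both are needed only along critical sequences.

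\begin{remark}\label{r:whitney}
The strict inequality in (ii) cannot be relaxed. The following example is modelled on Whitney's \cite{W}. Let $X=L^2[0,1]$, $Y=\R$, $(u,v)=0$, $\bar y=1/2$, and
\[
\gph F=\{(\mathbf 1_{[0,y]},y):0\le y\le1\},\qquad g(x)=-\int_0^1\sin^2(\pi x(s)/2)\,ds .
\]
On the graph $|y-y'|=\|x-x'\|^2$, so $m_F=0$. The function $g$ is differentiable, and $Dg(x)=0$, $g(x)=-y$ on the graph. For $\gamma=1/2$ we get $\kappa_F=\Lambda_F(g)=1$. But $F+g$ has range $\{0\}$ and is not regular.
\end{remark}

\section{Stability under a Weighted Coderivative Condition}

We now give a condition on $F$ alone that covers all subordinate perturbations. It allows $1/m_F$ to be infinite, provided that it can be integrated along almost straight paths. For real-valued functions, related integrability conditions connect metric regularity with the Kurdyka--\L ojasiewicz inequality \cite{BDLM}.

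\begin{definition}\label{d:weight}
An upper semicontinuous function $\omega:Y\to[0,+\infty]$ is a \emph{$\gamma$-weight} if for each $\lambda>1$ there is $M>0$ with the following property. Any two points at distance $d\in\,]0,1]$ are joined by a $1$-Lipschitz path $\sigma:[0,\ell]\to Y$ such that
\[
\ell\le\lambda d,\qquad\int_0^\ell\omega(\sigma(s))\,ds\le Md^\gamma,
\]
and $\omega(\sigma(s))=+\infty$ for at most countably many $s$.
\end{definition}

The zero function is a $\gamma$-weight, and so is a positive multiple of a $\gamma$-weight. Below, \emph{definable} refers to an o-minimal expansion of the real field \cite{vdD}. Semialgebraic sets are definable.

\begin{lemma}\label{l:weight}
Let $\Sigma\subset\R^k$ be closed, definable and nowhere dense, and let $\pi:Y\to\R^k$ be a bounded linear surjection. Then $\omega(y)=\dist(\pi y,\Sigma)^{\gamma-1}$ is a $\gamma$-weight.
\end{lemma}

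\begin{proof}
Since $\dim\Sigma\le k-1$, the part of $\Sigma$ in any ball of radius $r$ is covered by $C(r/s)^{k-1}$ balls of radius $s\le r$, with $C$ depending only on $\Sigma$ \cite[Chapter 5]{YC}. So the points within $s$ of $\Sigma$ fill a fraction at most $C's/r$ of any ball of radius $r$. Summing over $s=2^{-j}r$, we see that the mean of $\dist(\cdot,\Sigma)^{\gamma-1}$ over such a ball is at most $C''r^{\gamma-1}$.

We now average as in the proof of Morrey's inequality. Let $\iota$ be a linear right inverse of $\pi$ and put $\eps=(\lambda-1)/(2\|\iota\|)$. Given $y,y'$ at distance $d$, let $q_b=(y+y')/2+\iota b$ for $b\in B(0,\eps d)\subset\R^k$. The broken line $y,q_b,y'$ has length at most $\lambda d$. For $\theta\in\,]0,1]$ and $b$ uniformly distributed, $\pi(y+\theta(q_b-y))$ is uniformly distributed in a ball of radius $\theta\eps d$. Hence the mean over $b$ of $\int_0^1\omega(y+\theta(q_b-y))\,d\theta$ is at most $C''(\eps d)^{\gamma-1}/\gamma$. The same holds for $y'$.

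So for some $b$ the integral of $\omega$ along the broken line $\sigma$ is at most $2\lambda C''\eps^{\gamma-1}d^\gamma/\gamma$. The definable set $\{s:\pi\sigma(s)\in\Sigma\}$ then has measure zero, and is therefore finite.
\end{proof}

\begin{lemma}\label{l:step}
Let $g$ be subordinate to $F$ with constants $c,\delta$, where $\delta$ is small. Let $(x,y)\in\gph F\cap V_\delta$, and suppose that $m_F\ge1/b>0$ on the graph near $(x,y)$. Given $\mu>1$, for every $y'$ close enough to $y$ there is $x'\in F^{-1}(y')$ with
\[
\|x'-x\|\le\mu b\|y'-y\|,\qquad\|g(x')-g(x)\|\le\mu c\|y'-y\| .
\]
\end{lemma}

\begin{proof}
Give $X\times Y$ the norm $\max\{\|\xi\|/b,\|k\|/c\}$. Define $\Phi:X\times Y\rightrightarrows Y$ by $\Phi(\xi,k)=F(\xi)$ if $k=g(\xi)$, and $\Phi(\xi,k)=\emptyset$ otherwise. Its graph is closed near $(x,g(x),y)$. At a nearby graph point $(\xi,g(\xi),\eta)$, let $(x^*,k^*)\in D^*\Phi(\xi,g(\xi),\eta)(y^*)$ with $\|y^*\|=1$. Differentiability of $g$ gives $x^*+Dg(\xi)^*k^*\in D^*F(\xi,\eta)(y^*)$. So $m=m_F(\xi,\eta)$ is finite and $m\le\|x^*\|+cm\|k^*\|$. Dividing by $m$, we get $1\le b\|x^*\|+c\|k^*\|$. The right side is the dual norm of $(x^*,k^*)$. Thus $m_\Phi\ge1$ near $(x,g(x),y)$, and (F3) applies.
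\end{proof}

\begin{theorem}\label{t:weight}
Suppose that there are a $\gamma$-weight $\omega$ and $L,\delta>0$ such that, at every $z=(x,y)\in\gph F\cap V_\delta$,
\begin{equation}\label{e:weight}
\frac1{m_F(z)}\le\omega(y)+L\,t(z)^{1-p},
\end{equation}
and $F$ is open at $z$ if $\omega(y)=+\infty$. Then $F$ is stably regular.
\end{theorem}

\begin{proof}
Suppose that $g$ is subordinate and $F+g$ is not regular. We may use the same small $\delta$ in \eqref{e:sub} and \eqref{e:weight}. Take the sequences of Lemma \ref{l:stall}. Choose $\lambda>1$ with $\eta:=(1-c\lambda^2)/2>0$, take $M$ from Definition \ref{d:weight}, and put $R=M+\lambda+2$.

Fix a large $n$ and write $d=d_n\le1$. Since $d_n^\gamma=o(t(z_n))$, the ball $U=B(z_n,2Rd^\gamma)$ lies in $V_\delta$, and $Lt^{1-p}\le d^{\gamma-1}$ on $U$. Let $\sigma:[0,\ell]\to Y$ join $y_n$ to $y_n+de_n$ as in Definition \ref{d:weight}. We lift $\sigma$ by an ordering argument in the style of \cite{BB}, controlling $x$ and $g(x)$ together.

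Let $s_1,s_2,\dots$ be the parameters at which $\omega\circ\sigma$ is infinite, and choose $\eta_i>0$ with $\sum\eta_i\le\eta d$. By the Vitali--Carath\'eodory theorem there is a lower semicontinuous $a:[0,\ell]\to[0,+\infty]$ such that
\[
a(s)>\omega(\sigma(s))+d^{\gamma-1}\quad(s\ne s_1,s_2,\dots),\qquad\int_0^\ell a\le(M+\lambda+1)d^\gamma .
\]
Define the nondecreasing functions
\[
A(s)=\int_0^sa+\sum_{s_i<s}\eta_i,\qquad G(s)=c\lambda s+\sum_{s_i<s}\eta_i .
\]
They vanish at $0$, and $A(\ell)\le Rd^\gamma$, $G(\ell)\le(1-\eta)d$. Write $(s,x)\preceq(s',x')$ if
\[
s\le s',\qquad\|x'-x\|\le A(s')-A(s),\qquad\|g(x')-g(x)\|\le G(s')-G(s).
\]
This is a partial order on the set $P$ of pairs $(s,x)\succeq(0,x_n)$ with $\sigma(s)\in F(x)$. For all such pairs, $(x,\sigma(s))\in U$.

Every nonempty chain in $P$ has an upper bound. This is clear if the supremum $s^*$ of its first coordinates is attained. Otherwise its second coordinates form a Cauchy net as $s\uparrow s^*$, because $A$ is monotone and bounded. Let $x^*$ be the limit. Since $\gph F$ is closed and $g$ is continuous, $(s^*,x^*)$ belongs to $P$ and bounds the chain. So $P$ has a maximal element $(s,x)$.

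We claim that $s=\ell$. Suppose that $s<\ell$. If $s=s_i$, then $F$ is open at $(x,\sigma(s))$. For $s'>s$ close to $s$ we find $x'\in F^{-1}(\sigma(s'))$ with $\|x'-x\|\le\eta_i$ and $\|g(x')-g(x)\|\le\eta_i$. Then $(s,x)\preceq(s',x')$, contradicting maximality.

If $s$ is not one of the $s_i$, choose $b>\omega(\sigma(s))+d^{\gamma-1}$ and $\mu\in\,]1,\lambda]$ with $\mu b<a(s)$. By semicontinuity, $a>\mu b$ near $s$, and $m_F\ge1/b$ on the graph near $(x,\sigma(s))$. Lemma \ref{l:step} with $y'=\sigma(s')$ again gives a larger element of $P$. The claim follows.

We have found $x$ with $y_n+de_n\in F(x)$, $\|x-x_n\|\le Rd^\gamma$ and $\|g(x)-g(x_n)\|\le(1-\eta)d$. For large $n$ this contradicts \eqref{e:stall}.
\end{proof}

\begin{remark}\label{r:converse}
By Lemma \ref{l:cr}, the case $\omega=0$ is \cite[Theorem 5.1]{NTT}. The extension is strict for every $\gamma$. Let $F(x_1,x_2)=|x_1|^{p-1}x_1$, $\bar z=0$, $u=(0,1)$, $v=0$. This map is open and $m_F(x,y)=p|y|^{1-\gamma}$, so it is stably regular by Lemma \ref{l:weight} and Theorem \ref{t:weight}. Yet $m_F$ vanishes along $u$, so $(0,0)\in\Cr$. Thus the converse asked about in \cite{NTT} is false as it stands. For $p=3$, essentially this function appears in \cite[Remark 3.1]{NTT} in connection with local slopes.
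\end{remark}

\section{Applications to Definable Multifunctions and Constraint Systems}

\subsection{A necessary and sufficient coderivative condition}

The next theorem applies, for example, to variational systems $F=f+N_C$, where $f$ is continuous and semialgebraic and $N_C$ is the limiting normal cone map of a closed semialgebraic set. The required dimension bound is proved in \cite{DL}.

\begin{theorem}\label{t:tame}
Let $X,Y$ be finite dimensional and let $\gph F$ be definable, with $\dim\gph F\le\dim Y$. There is a closed, nowhere dense, definable set $\Sigma\subset Y$, depending only on $F$, such that for all $\bar z$, $(u,v)$ and $\gamma$ the following are equivalent:
\begin{itemize}
\item[(i)] $F$ is regular;
\item[(ii)] there are $\alpha,\delta>0$ such that, at each $z=(x,y)\in\gph F\cap V_\delta$, $F$ is open and
\begin{equation}\label{e:loj}
m_F(z)\ge\alpha\min\{\dist(y,\Sigma),\,t(z)^p\}^{1-\gamma};
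\end{equation}
\item[(iii)] $F$ is stably regular.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a basis of $X$ and a basis $(b_i)$ of $Y$ made of unit vectors. Take a $C^2$ cell decomposition of $Y\times X$ compatible with $\gph F^{-1}$ \cite[Chapters 3 and 7]{vdD}. By the dimension bound, over each open cell of $Y$ the set $\gph F^{-1}$ is a disjoint union of at most $J$ graphs of $C^2$ maps, for some integer $J\geq 1$. Refine the decomposition of $Y$ so that, for each such map $S$, every coordinate of every $\partial_i^2S$ has constant sign ($+$, $-$ or $0$) on each open cell. Let $\Sigma$ be the complement of the union of the open cells. For $y\notin\Sigma$ we have
\begin{equation}\label{e:branch}
m_F(S(y),y)=1/\|DS(y)\| .
\end{equation}

Lemma \ref{l:weight} and Theorem \ref{t:weight} give (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial. Assume (i). Openness follows from \eqref{e:reg}, since $V_\delta$ is open. If \eqref{e:loj} fails for all $\alpha,\delta$, there are graph points $z_n=(x_n,y_n)\dto\bar z$ with
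\[
m_F(z_n)<\tfrac1n(n\ell_n)^{1-\gamma}=n^{-\gamma}\ell_n^{1-\gamma},\qquad
\ell_n:=\tfrac1n\min\{\dist(y_n,\Sigma),t(z_n)^p\}.
\]
In particular $\ell_n>0$, and for $n\ge2$ the ball $\bar B(y_n,\ell_n)$ lies in an open cell. Let $S$ be the branch with $S(y_n)=x_n$. We claim that, for large $n$,
\begin{equation}\label{e:osc}
\|S(y)-x_n\|<3J\tau\ell_n^\gamma\quad\text{for all }y\in\bar B(y_n,\ell_n).
\end{equation}
Otherwise, by continuity, $\|S(y)-x_n\|$ takes every value in $I=[0,3J\tau\ell_n^\gamma]$ on this ball. Since $\ell_n^\gamma=o(t(z_n))$, inequality \eqref{e:reg} applies to $(S(y),y_n)$ whenever $\|S(y)-x_n\|\in I$. It shows that $S(y)$ is within $\tau\ell_n^\gamma$ of one of the at most $J$ points of $F^{-1}(y_n)$. So $I$ is covered by $J$ intervals of length $2\tau\ell_n^\gamma$, which is impossible.

We conclude with a device from the Yomdin--Gromov parametrization lemma \cite{Gr}. Each coordinate $\phi(s)$ of $S(y_n+sb_i)$ is convex or concave on $[-\ell_n,\ell_n]$. Hence $|\phi'(0)|\le\max_\pm|\phi(\pm\ell_n)-\phi(0)|/\ell_n$. By \eqref{e:osc}, $\|DS(y_n)\|\le C\ell_n^{\gamma-1}$ with $C$ independent of $n$. In view of \eqref{e:branch}, this contradicts the choice of $z_n$.
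\end{proof}

In the setting of Remark \ref{r:classical}, the theorem says that such an $F$ is H\"older metrically regular of order $\gamma$ around $\bar z$ if and only if, near $\bar z$, it is open and $m_F(x,y)\ge\alpha\min\{\dist(y,\Sigma),1\}^{1-\gamma}$ for some $\alpha>0$.

\subsection{Smooth constraint systems}

Here the fibres of $F$ may have any dimension.

\begin{theorem}\label{t:smooth}
Let $F(x)=f(x)-K$, with $f:X\to Y$ continuous and $K\subset Y$ closed. Assume one of the following:
\begin{itemize}
\item[(a)] $\gamma>1/2$ and $f$ has a Lipschitz derivative near $\bar x$;
\item[(b)] $\gamma=1/2$, $X$ and $Y$ are finite dimensional, $f$ is $C^2$ near $\bar x$, and $K$ is definable.
\end{itemize}
Then $F$ is stably regular if and only if it is regular.
\end{theorem}

In (b), $f$ need not be definable and $K$ need not be convex. We use three finite-dimensional facts. Limiting normals are limits of Fr\'echet normals at nearby points, and convergence of closed sets is in the Painlev\'e--Kuratowski sense.
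\begin{itemize}
\item[(F4)] A Hausdorff limit of members of a bounded definable family of compact sets is definable \cite{LS}.
\item[(F5)] If $C_n\to C$, each limiting normal to $C$ at $\zeta$ is a limit of Fr\'echet normals to $C_n$ at points $\zeta_n\to\zeta$ \cite[6.18]{RW}.
\item[(F6)] Let $\Psi$ be $C^1$, let $C$ be closed, and let $h$ minimize a finite convex function $j$ subject to $\Psi(h)\in C$. There are $\lambda\ge0$ and a limiting normal $\nu$ to $C$ at $\Psi(h)$, not both zero, with $0\in\lambda\partial j(h)+D\Psi(h)^*\nu$ \cite[6.14 and 8.15]{RW}.
\end{itemize}

\begin{proof}
Let $F$ be regular and $g$ subordinate. For $k\in K$ and $x$ near $\bar x$, (F1) gives
\begin{equation}\label{e:mK}
m_F(x,f(x)-k)=\inf\{\|Df(x)^*y^*\|:y^*\in N(K,k),\ \|y^*\|=1\}.
\end{equation}
Let $L$ be a Lipschitz constant of $Df$ near $\bar x$. Given a critical sequence $(z_n,r_n)$, put $k_n=f(x_n)-y_n$. For fixed $R$ and $\|x-x_n\|\le Rr_n$, the point $(x,f(x)-k_n)$ is within $O(r_n)$ of $z_n$. So \eqref{e:sub} and \eqref{e:mK} give, for large $n$,
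\begin{equation}\label{e:lip}
\|Dg(x)\|\le m_F(z_n)+L\|x-x_n\|\qquad(\|x-x_n\|\le Rr_n).
\end{equation}
In case (a), $p<2$, so $\Lambda_F(g)=0$ and Theorem \ref{t:crit} applies.

Consider case (b), and suppose that $F+g$ is not regular. Take the sequences of Lemma \ref{l:stall} with $R=1$, and again put $k_n=f(x_n)-y_n$. We may assume that $e_n\to e$.

\emph{Step 1: a homogeneous limit set.} The closed sets
\[
C_n(r)=\{(h,q)\in X\times Y:\ k_n+rDf(x_n)h-r^2q\in K\}
\]
contain $0$. They belong to one definable family, that of the affine preimages of $K$. Along a subsequence, the intersections of $C_n(\sqrt{d_n})$ with the closed Euclidean unit ball are at Hausdorff distance $\eta_n\to0$ from a compact set $E\ni0$. By (F4), $E$ is definable.

Put $T_\theta(h,q)=(\theta h,\theta^2q)$. For each $\zeta$, the Euclidean distance from $\zeta$ to $T_\rho^{-1}E$ is a bounded definable function of $\rho$, so it has a limit as $\rho\downarrow0$. Thus $T_\rho^{-1}E$ converges to a closed set $C$, and consequently $T_\theta C=C$ for all $\theta>0$. Choose $\rho_n\downarrow0$ with
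\begin{equation}\label{e:slow}
\eta_n+\eps_n+m_F(z_n)/\sqrt{d_n}=o(\rho_n^2),
\end{equation}
and put $r_n=\rho_n\sqrt{d_n}$. Then $(z_n,r_n)$ is critical, and
$C_n:=C_n(r_n)=T_{\rho_n}^{-1}C_n(\sqrt{d_n})$ converges to $C$.

\emph{Step 2: a solution of least norm.} The maps
\[
Q_n(h)=r_n^{-2}\big(f(x_n+r_nh)-f(x_n)-r_nDf(x_n)h\big)
\]
converge, with their first derivatives and uniformly on bounded sets, to $Q(h)=\frac12D^2f(\bar x)(h,h)$. Moreover,
\begin{equation}\label{e:scale}
y_n+r_n^2w\in F(x_n+r_nh)\iff(h,w-Q_n(h))\in C_n .
\end{equation}
By Lemma \ref{l:cover}, the left side with $w=e$ has solutions $h_n$ with $\|h_n\|\le2\tau$. Passing to the limit, we see that the closed set $\{h:(h,e-Q(h))\in C\}$ is nonempty. Let $h$ be an element of least norm, and put $q=e-Q(h)$.

\emph{Step 3: the increment of $g$.} We claim that
\begin{equation}\label{e:incr}
\limsup_{n\to\infty}r_n^{-2}\|g(x_n+r_nh)-g(x_n)\|\le c .
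\end{equation}
We may assume that $h\ne0$. By (F6) there are $\lambda\ge0$ and a limiting normal $(a^*,-y^*)$ to $C$ at $(h,q)$, not both zero, and $x^*\in X^*$, such that
\[
\lambda x^*+a^*+DQ(h)^*y^*=0,\qquad\|x^*\|=1,\quad\langle x^*,h\rangle=\|h\| .
\]
Fr\'echet normals to $C$ annihilate the tangents to the orbits of $T_\theta$. In the limit, $\langle a^*,h\rangle=2\langle y^*,q\rangle$. Evaluating the multiplier equation at $h$ therefore gives $\lambda\|h\|=-2\langle y^*,e\rangle$. If $y^*=0$, then $\lambda=0$ and $a^*=0$, which is excluded. So we may normalize $\|y^*\|=1$, and then
\[
\|a^*+DQ(h)^*y^*\|=\lambda\le2/\|h\| .
\]

Fix $\theta\in\,]0,1]$. Since $T_\theta C=C$, the pair $(\theta a^*,-y^*)$ is a limiting normal to $C$ at $T_\theta(h,q)$. The set $C_n$ is the preimage of $K$ under a surjective affine map. So (F5) provides $k_n'\in K$ and $y_n^*\in N(K,k_n')$ with
\[
\|k_n'-k_n\|=O(r_n),\qquad y_n^*\to y^*,\qquad r_n^{-1}Df(x_n)^*y_n^*\to\theta a^* .
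\]
Put $x=x_n+r_n\theta h$. The point $(x,f(x)-k_n')$ is within $O(r_n)$ of $z_n$, so \eqref{e:sub} and \eqref{e:mK} give
\[
r_n^{-1}\|Dg(x)\|\,\|y_n^*\|\le c\,\big\|r_n^{-1}Df(x_n)^*y_n^*+DQ_n(\theta h)^*y_n^*\big\|\longrightarrow c\theta\lambda .
\]
By \eqref{e:lip}, $r_n^{-1}\|Dg(x_n+r_n\theta h)\|$ is bounded uniformly in $\theta$ and in large $n$. Fatou's lemma now bounds the left side of \eqref{e:incr} by $\|h\|\int_0^1c\theta\lambda\,d\theta\le c$.

\emph{Step 4: conclusion.} Take $(h_n,q_n)\in C_n$ converging to $(h,q)$. Put $x=x_n+r_nh_n$ and $y=y_n+r_n^2(q_n+Q_n(h_n))$. By \eqref{e:scale}, $y\in F(x)$. Also $y-y_n=r_n^2e_n+o(r_n^2)$, and $\|x-x_n\|\le\sqrt{d_n}$ for large $n$. By \eqref{e:lip} and \eqref{e:incr}, $\|g(x)-g(x_n)\|\le(c+o(1))r_n^2$. So the left side of \eqref{e:stall} is at most
\[
d_n-r_n^2+(c+o(1))r_n^2=d_n\big(1-(1-c-o(1))\rho_n^2\big).
\]
This contradicts \eqref{e:stall}, because $\eps_n=o(\rho_n^2)$ by \eqref{e:slow}.
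\end{proof}

\subsection{Sharpness}

The following maps have $\dim\gph F=\dim Y+1$ and are constraint systems with $K=\{0\}$. So they show that both of the preceding theorems are sharp.

\begin{proposition}\label{p:counter}
For every $\gamma<1/2$ and $c\in\,]0,1[$ there are definable $C^2$ maps $F,g:\R^3\to\R^2$ such that, for $\bar z=0$, $u=(0,0,1)$ and $v=(0,1)$, the map $F$ is regular and \eqref{e:sub} holds, but $F+g$ is not regular. For $\gamma=1/11$ both maps can be taken polynomial.
\end{proposition}

\begin{proof}
Use Euclidean norms and write $x=(x_1,x_2,s)$. Fix $0<a<(p-2)/6$ and $\eps=c/(5p)<1/10$. For $s>0$ put
\begin{gather*}
\xi=x_1/s^{1+a},\qquad\psi=(\xi^2-1)^2,\qquad\chi=\tfrac14(\xi+1)^2(2-\xi),\\
\varphi=s^{p-1}\big[s^{-2a}(s+x_2)\psi+(x_2-\eps s)\chi+s^ax_2\big],\qquad g_1=2\eps s^p\chi,
\end{gather*}
and let $F=(\varphi,s)$, $g=(g_1,0)$. The function $\varphi$ has an almost flat valley at $\xi=-1$ and a deeper one at $\xi=1$. The perturbation raises the second valley.

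Both $\varphi$ and $g_1$ are sums of homogeneous terms of degree at least $p-6a>2$. Multiply them by $\vartheta(x_1/s)\vartheta(x_2/s)$, where $\vartheta$ is a $C^2$ piecewise polynomial equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$, and extend them by zero to $s\le0$. This gives $C^2$ maps, definable in the real exponential field, with $g(0)=0$ and $Dg(0)=0$. For $(p,a)=(11,1)$ the formulas are polynomials and no cutoff is needed.

We work in the region $|x_1|\le s/2$, $|x_2|\le\eps s$, with $s>0$ small. In particular $s^{-2a}\ge8$ and $\|\nabla\varphi\|\le1/2$. Since $|\chi|/\psi=|2-\xi|/(4(\xi-1)^2)$ for $\xi\neq\pm1$,
\begin{equation}\label{e:chi}
|\chi|\le2\psi\ \text{ if }|\xi-1|\ge\tfrac12,\qquad\text{while}\qquad\chi\ge\tfrac12\ \text{ if }|\xi-1|\le\tfrac12 .
\end{equation}
Therefore
\begin{equation}\label{e:d2}
\partial_2\varphi=s^{p-1}[s^{-2a}\psi+\chi+s^a]\ge s^{p-1}\big[\tfrac12s^{-2a}\psi+|\chi|+s^a\big].
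\end{equation}

\emph{Inequality \eqref{e:sub} holds.} Put $\Gamma=\|(\partial_1\varphi,\partial_2\varphi)\|$. We have $DF(x)^*y^*=y_1^*\nabla\varphi+(0,0,y_2^*)$. Considering unit vectors with $|y_1^*|\ge\frac12$ and $|y_1^*|<\frac12$ separately gives $m_F\ge\Gamma/2$. Next,
\[
\partial_1\varphi=s^{p-2-a}(\xi^2-1)\big[4s^{-2a}(s+x_2)\xi-\tfrac34(x_2-\eps s)\big],
\]
so $\Gamma\ge s^{p-1-3a}|\xi||\xi^2-1|$ for $|\xi|\ge\frac12$. For $|\xi|\le\frac12$, \eqref{e:d2} gives $\Gamma\ge s^{p-1-2a}/4$. Differentiating $g_1$, and using these bounds and \eqref{e:d2}, we get
\[
\|Dg\|\le2\eps p\,s^{p-1}|\chi|+Cs^{p-1-a}(1+|\xi|)|\xi^2-1|\le\big(\tfrac25c+O(s^a)\big)\Gamma\le c\,m_F .
\]

\emph{$F$ is regular.} Let $(x,w)$ be as in Definition \ref{d:reg}, with $\delta$ small. Replacing $s$ by $w_2$ moves $x$ by at most the residual, and at most doubles the residual. So we may assume that
\[
w_2=s,\qquad|x_1|+|x_2|\le\eps s/4,\qquad d:=|w_1-\varphi(x)|\le\eps s^p/4 .
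\]
We solve $\varphi=w_1$ within distance $3d^\gamma$ of $x$, keeping $s$ fixed. Note that $\varphi$ is affine in $x_2$.

If $\partial_2\varphi\ge s^{p-1}/2$, it suffices to change $x_2$ by at most $2d/s^{p-1}\le2d^\gamma$. If $d^\gamma\le s^{1+a}$, then $d^{1-\gamma}\le s^{(1+a)(p-1)}\le s^{p-1+a}$, and by \eqref{e:d2} it suffices to change $x_2$ by at most $d^\gamma$. In both cases we stay in the region.

In the remaining case, \eqref{e:d2} gives $|\chi|<\frac12$ and $\psi<s^{2a}$. Hence $|\xi|\le2$, and $|\chi|\le2\psi$ by \eqref{e:chi}. With $b=s^{p-1+a}x_2$ it follows that $0\le\varphi(x)-b\le2s^p$, so
\[
-\eps s^p/4\le w_1-b\le3s^p .
\]
Now vary $x_1$ only. At $\xi=1$ we have $\varphi-b\le-3\eps s^p/4$, and at $\xi=0$ we have $\varphi-b>3s^p$. So there is a solution with $\xi\in[0,1]$. Its distance from $x$ is at most $3s^{1+a}<3d^\gamma$.

\emph{$F+g$ is not regular.} In the region, \eqref{e:chi} gives
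\[
\varphi+g_1=s^{p-1}\big[s^{-2a}(s+x_2)\psi+(x_2+\eps s)\chi+s^ax_2\big]\ge s^{p-1+a}x_2 .
\]
Take $x=(-s^{1+a},0,s)$ and $w=(-\eps s^{p+a},s)$. As $s\downarrow0$ we have $(x,w)\dto0$. Since $(F+g)(x)=(0,s)$, the residual is $\eps s^{p+a}=o(s^p)$. Every $x'\in(F+g)^{-1}(w)$ has third coordinate $s$ and satisfies $|x_2'|\ge\eps s$ or $|x_1'|>s/2$. Thus $\|x'-x\|\ge\eps s$, and \eqref{e:reg} fails for every $\tau$.
\end{proof}

\section{Conclusions}

The condition $(0,0)\notin\Cr$ of \cite{NTT} can be replaced, in any pair of Asplund spaces, by the weaker hypothesis of Theorem \ref{t:weight}. For the multifunctions of Theorems \ref{t:tame} and \ref{t:smooth} it can be replaced by regularity of $F$ itself, which is the weakest possible hypothesis. By Proposition \ref{p:counter}, no condition that implies stable regularity can be necessary for regularity in general, even for polynomial maps. For arbitrary closed multifunctions, Theorem \ref{t:crit} characterizes regularity, but we do not have a characterization of stable regularity.

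\end{document}
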